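# Low-Order Marginals Determine Latent Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment methods learn a latent graphical model (GM) from marginals of a few visible variables. On loopy graphs, the known sequential methods need marginals whose order grows with the degrees and with the number of latent nodes. We ask what order is really needed for pairwise binary GMs. For generic parameters, we show that order four suffices on a class of sequentially learnable graphs that includes convolutional and random regular models. On an arbitrary graph with $h$ latent nodes, marginals of order $\lfloor 2\log_2(h+2)\rfloor+2$ generically determine the whole visible distribution, however many visible nodes there are and however they interact. This bound is optimal up to an additive four. Neither result is uniform in the parameters: for every $r$, one latent node can change the visible distribution almost completely while changing its marginals of order $r$ arbitrarily little.

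## 1 Introduction

Graphical models (GMs) describe a joint distribution through interactions along the edges of a graph. If every node is visible, the pairwise marginals determine the model. With latent nodes this is no longer true, and the likelihood is no longer concave. Moment methods restore guarantees for special structures, such as bottlenecks [2] and exclusive views [3], by reading visible marginals of slightly higher order.

Park, Yang and Shin [1] extended these methods to loopy graphs by conditioning on known variables and recovering latent nodes one after another. Their algorithm starts from all visible marginals up to some order. That order is $6$ for their grid, $4ab-2b$ for a convolutional model with an $a\times b$ filter, and $2(d-1)^2h$ for a random $d$-regular graph with $h$ latent nodes. In the last case $h$ may be a constant fraction of the nodes, so a single input marginal can have exponential size.

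The growth has two sources. Each conditioned variable adds to the order, and each recovered latent variable must be accessed through visible ones. It is not clear whether this cost belongs to the algorithm or to the model.

**Contribution.** We ask: *what order of visible marginals does a latent GM need?* We use two symmetries of the model. The first, tilting, changes the visible biases. It shows that conditioning on all remaining visible variables generically costs only one extra order. The second, flipping, exchanges the two values of a visible variable. It shows that a set of visible nodes contributes new information only if its conditional distribution is essentially unconstrained. We obtain three results.

- If the latent nodes can be recovered sequentially in the sense of Definition 4, marginals of order **four** determine generic parameters (Theorem 4). This covers all three families of [1].
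- On **every** graph, order $2\log_2 h+O(1)$ generically determines the visible distribution, and some graphs require this order (Theorem 5).
- Even with **one** latent node, no fixed order works uniformly over graphs and parameters (Theorem 7).

These results concern the information in the marginals. Unlike [1], the first two hold only generically, and we do not give an efficient reconstruction algorithm.

**Related works.** Without edges between visible nodes, the visible distribution is a mixture of $R=2^h$ product distributions. Generic mixtures are identifiable from $2\lceil\log_2R\rceil+1=2h+1$ variables [4], and arbitrary ones are determined as distributions by marginals of order $2R-1$ [5]. Dimension and identifiability have been studied for restricted Boltzmann machines and products of experts [6, 7, 8], and such machines can encode noisy parities [9]. We are not aware of an earlier bound on the order for arbitrary graphs that depends on $h$ alone.

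Several ingredients come from other areas. Definition 2 is a form of rank concentration [10, 11]. The usual argument for it gives the logarithm of the total number of parameters, which grows with the number of visible nodes. Passing from finitely many solutions to a unique one by differentiating once more is familiar for differential equation models [12]. Our lower bounds adapt compact quadratizations [13, 14], the degree lower bound for an intersection of two majorities [15, 16, 17], and the masking of circuits by secret sharing [18]. We prove the versions we need.

## 2 Preliminaries

### 2.1 Graphical Model and Visible Marginals

Let $G=(V,E)$ be a graph with visible nodes $O\neq\emptyset$ and latent nodes $H=V\setminus O$, and put $h=|H|$. A real parameter $\theta=(\beta,\gamma)$ defines

$$\mathbb P_\theta(x)\propto e^{\theta(x)},\qquad \theta(x)=\sum_{(i,j)\in E}\beta_{ij}x_ix_j+\sum_{i\in V}\gamma_ix_i,\qquad x\in\{0,1\}^V .$$

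The *visible distribution* is the law of $x_O$. For $S\subseteq O$, let $\mu_S(\theta)$ be the probability that $x_i=1$ for all $i\in S$. Knowing the marginals of order $r$ is the same as knowing $\mu_S$ for $|S|\le r$. We write $|x|$ for the number of ones in $x$, and $1_S$ for the indicator vector of $S$.

A property holds for *generic* $\theta$ if it holds outside the zero set of a nonzero polynomial in the numbers $e^{\beta_{ij}},e^{\gamma_i}$. The excluded set has measure zero.

**Definition 1 (Sufficient Order).** Order $r$ *suffices at* $\theta$ if every parameter $\theta'$ on $G$ with the same marginals of order $r$ has the same visible distribution. The least order that suffices at generic $\theta$ is denoted by $r(G,O)$.

The competing parameter $\theta'$ is not required to be generic.

### 2.2 Generic Rank and Tensor Decomposition

We use two standard facts. A matrix of rational functions attains its maximum rank generically. By the Jacobian criterion, the transcendence degree of a field generated by real rational functions equals the generic rank of their Jacobian. We also need the smallest case of Kruskal's theorem [19].

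**Theorem 1.** *If $\{u_0,u_1\}$, $\{v_0,v_1\}$ and $\{w_0,w_1\}$ are bases of $\mathbb R^2$, then $u_0\otimes v_0\otimes w_0+u_1\otimes v_1\otimes w_1$ has a unique expression as a sum of two rank-one tensors, up to their order.*

Let $\mathcal Q$ be the space of polynomials $q=q_0+\sum_{i\in V}q_ix_i+\sum_{(i,j)\in E}q_{ij}x_ix_j$. For $W\subseteq V$ define

$$D^W_\theta q\,(x_W)=\sum_{x_{V\setminus W}}q(x)\,e^{\theta(x)} .$$

This is the derivative, in the direction $q$, of the unnormalized marginal on $W$.

## 3 Tilting and Flipping

### 3.1 Tilting

The probabilities of the visible configurations with at most $r$ ones encode marginals of order $r$ conditioned on all other visible variables being zero. The next definition says that these probabilities detect every first-order change of the visible distribution.

**Definition 2 (Concentration).** The pair $(G,O)$ is *$r$-concentrated* if, for generic $\theta$, every function $D^O_\theta q$ that vanishes on $\{|x_O|\le r\}$ vanishes identically.

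Conditioning on so many variables is not a local operation. However, it can be traded for one more order of ordinary marginals.

**Proposition 2.** *If $(G,O)$ is $r$-concentrated, then the visible distribution is a rational function of the marginals of order $r+1$, and $r(G,O)\le r+1$. Moreover, for generic $\theta$ there is $C_\theta<\infty$ such that, for every $\theta'$, the two visible distributions are within total variation distance*

$$C_\theta\max_{|S|\le r+1}|\mu_S(\theta)-\mu_S(\theta')| .$$

Appendix A gives the proof. With very negative visible biases, summing out a variable is almost the same as setting it to zero. This transfers a rank statement from conditional to ordinary marginals. Differentiating in the biases then turns the rank statement into uniqueness.

### 3.2 Flipping

Setting $x_{O\setminus S}=0$ leaves a GM on the induced graph $G[S\cup H]$ with visible set $S$.

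**Definition 3 (Saturation).** A set $S\subseteq O$ is *saturated* if, for the GM on $G[S\cup H]$, the map $D^S_\theta$ is onto $\mathbb R^{\{0,1\}^S}$ for generic $\theta$.

Components of $G[S\cup H]$ that do not meet $S$ contribute only a scalar factor. Hence a saturated set satisfies

$$2^{|S|}\le 1+\#\{\text{nodes and edges in the components of }G[S\cup H]\text{ that meet }S\}.\tag{1}$$

**Proposition 3.** *If every saturated set has at most $s$ nodes, then $(G,O)$ is $s$-concentrated.*

The proof is in Appendix B. If the model on $S$ can change the weight of one configuration alone, then by flipping it can do so for every configuration, and $S$ is saturated.

## 4 Sufficient Orders of Marginals

### 4.1 Sequentially Learnable Graphs

We first consider graphs on which conditioning and tensor decomposition recover the latent nodes in turn.

**Definition 4 (Peelability).** The pair $(G,O)$ is *peelable* if $H$ can be ordered so that the following holds for each $i\in H$. Let $W$ consist of $O$ and the latent nodes before $i$. Then there are distinct *views* $j,k,\ell\in W$ such that:

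- **P1.** In $G[(V\setminus W)\cup\{j,k,\ell\}]$, each view is connected to $i$, and every path between two views contains $i$.
- **P2.** The node $i$ is the only neighbor of $j$ outside $W$.

In the language of [1], P1 makes $i$ a bottleneck after conditioning, and P2 makes $j$ a linear view of $i$. There is no bound on the degrees, on the number of conditioned variables, or on the length of the sequence.

**Theorem 4.** *If $(G,O)$ is peelable, then $r(G,O)\le4$. For generic $\theta$, the visible marginals of order four determine $\theta$ among all parameters on $G$, up to exchanging the labels $0$ and $1$ of latent variables.*

Appendix C proves the theorem by showing that a step of the sequence preserves $3$-concentration. The order therefore does not accumulate. A single bottleneck with three views already needs order three.

### 4.2 Arbitrary Graphs

The next theorem makes no assumption on the graph, not even identifiability. Put $\rho(h)=\lfloor2\log_2(h+2)\rfloor$.

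**Theorem 5.** *Let $h\ge1$.*

1. *Every $(G,O)$ with $h$ latent nodes satisfies $r(G,O)\le\rho(h)+2$.*
2. *If $N$ is $h$ plus the number of edges meeting $H$, then also $r(G,O)\le\max\{5,\ \log_2N+2\}$.*
3. *Some $(G,O)$ with $h$ latent nodes has $r(G,O)=\rho(h)-2$.*

The proof appears in Appendix D. Whenever generic parameters are identifiable from the visible distribution, they are therefore identifiable from marginals of logarithmic order. By (1), only nearby latent nodes matter. If $G$ has maximum degree $d$ and each component of $G[H]$ has at most $c$ nodes, the order is $O(\log(2cd))$.

### 4.3 Non-Generic Parameters

At special parameters, exponentially larger orders can be necessary.

**Proposition 6.** *If $G[O]$ has maximum degree $\Delta$, then order $(\Delta+1)(2^{h+1}-1)$ suffices at every parameter. For each $h\geq 1$, there is a GM with $h$ latent nodes at whose parameter no order below $\lfloor h^2/4\rfloor+h$ suffices.*

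Appendix E contains the proof. For $\Delta=0$, the upper bound is the known one for mixtures of products [5].

Next consider approximate marginals. Without latent nodes, the symmetrized Kullback–Leibler divergence is the inner product of $\theta-\theta'$ with the difference of the node and edge marginals. So for polynomially bounded parameters, pairwise marginals of inverse-polynomial accuracy control the distribution. One latent node destroys this property.

**Theorem 7.** *For every $r\ge1$ there is a peelable pair $(G,O)$ with one latent node and $2^{\Theta(r)}$ visible nodes that has the following property. For every $\delta\in(0,1/2)$ there are parameters $\theta,\theta'$, with entries of size at most $2^{O(r)}\log(1/\delta)$, such that*

$$|\mu_S(\theta)-\mu_S(\theta')|\le\delta\qquad\text{for all }|S|\le r,$$

*while the visible distributions are at total variation distance at least $0.99$. Under $\theta'$, the latent node has no interactions.*

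We prove this in Appendix F. Taking $\delta=e^{-|O|}$ shows that order $\Omega(\log|O|)$ can be needed even with exponentially accurate marginals and polynomially bounded parameters. On the same graph, order four suffices generically.

## 5 Examples

We apply Theorem 4 to the three families of [1]. The lemmas are proved in Appendix G.

**Grid graph.** Here the boundary is visible and the interior is latent. The $4\times5$ grid is learned in [1] from marginals of order six.

**Lemma 8.** *The $4\times n$ grid is peelable for every $n\ge3$.*

For the $n\times n$ grid, Theorem 5 gives $r(G,O)\le2\log_2n+4$.

**Convolutional graph.** The visible nodes are the pixels of an image. Each latent node is adjacent to the pixels of an $a\times b$ window, and different latent nodes have different windows. As in [1], each edge has its own parameter.

**Lemma 9.** *This graph is peelable for all $a,b\ge2$ and every stride.*

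Thus order four generically replaces $4ab-2b$.

**Random regular graph.** Here the latent set may be chosen after the graph is drawn.

**Lemma 10.** *For each $d\ge4$ there is $c>0$ such that, asymptotically almost surely, a random $d$-regular graph is peelable for every latent set of size at most $c|V|$.*

Thus order four generically replaces $2(d-1)^2h$, and the input consists of $O(|V|^4)$ numbers.

## 6 Conclusion

Generically, the high-order marginals used in sequential learning are redundant. Order four is enough for peelable graphs, and $2\log_2h+O(1)$ is the correct order over all graphs. Two questions remain open. One is whether the reconstruction can be made efficient. The other is whether some order depending only on $h$ suffices exactly at every finite parameter. Theorem 7 rules out only a uniformly stable version of this.

## References

[1] S. Park, E. Yang, J. Shin. Sequential local learning for latent graphical models. arXiv:1703.04082, 2017.

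[2] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

[3] A. Chaganty, P. Liang. Estimating latent-variable graphical models using moments and likelihoods. *ICML*, 2014.

[4] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[5] S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

[6] M. A. Cueto, J. Morton, B. Sturmfels. Geometry of the restricted Boltzmann machine. arXiv:0908.4425.

[7] G. Montúfar, J. Morton. Dimension of marginals of Kronecker product models. arXiv:1511.03570.

[8] S. Gordon, M. Kant, E. Ma, L. Schulman, A. Staicu. Identifiability of product of experts models. arXiv:2310.09397.

[9] G. Bresler, F. Koehler, A. Moitra. Learning restricted Boltzmann machines via influence maximization. *STOC*, 2019.

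[10] M. Agrawal, C. Saha, N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. *STOC*, 2013.

[11] M. Forbes, R. Saptharishi, A. Shpilka. Hitting sets for multilinear read-once algebraic branching programs, in any order. *STOC*, 2014.

[12] H. Hong, A. Ovchinnikov, G. Pogudin, C. Yap. Global identifiability of differential models. *Communications on Pure and Applied Mathematics*, 2020.

[13] M. Anthony, E. Boros, Y. Crama, A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming*, 2017.

[14] E. Boros, Y. Crama, E. Rodríguez-Heck. Compact quadratizations for pseudo-Boolean functions. *Journal of Combinatorial Optimization*, 2020.

[15] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[16] R. O'Donnell, R. Servedio. New degree bounds for polynomial threshold functions. *Combinatorica*, 2010.

[17] A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 2013.

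[18] Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.

[19] J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 1977.

[20] N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

## A Proof of Proposition 2

**Rank.** Let $n$ be the maximum rank of $D^O_\theta$. Choose $\theta$ of rank $n$ at which the property in Definition 2 holds. Let $\theta_t$ be obtained by adding $\log t$ to every visible bias, so that $D^O_{\theta_t}q=t^{|x|}D^O_\theta q$. Put $M_Sf=\sum_{x\ge1_S}f(x)$. Then

$$t^{-|S|}M_SD^O_{\theta_t}q\ \longrightarrow\ D^O_\theta q\,(1_S)\qquad(t\to0).$$

Over $|S|\le r$, the limiting linear map of $q$ has rank $n$. Hence $q\mapsto(M_SD^O_{\theta_t}q)_{|S|\le r}$ has rank $n$ for small $t>0$.

At any parameter, the derivative of $\mu_S$ along $q$ is $M_SD^Oq-\mu_SM_\emptyset D^Oq$, divided by the partition function. This normalization kills exactly the line spanned by $(\mu_S)$, which is the image of the constants in $\mathcal Q$. So the Jacobian of $(\mu_S)_{|S|\le r}$ has rank $n-1$ at $\theta_t$, while that of $(\mu_S)_{S\subseteq O}$ has rank at most $n-1$ everywhere.

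**Uniqueness.** Let $K_r=\mathbb R(\mu_S:|S|\le r)$, a field of rational functions of the $e^{\beta_{ij}}$ and $e^{\gamma_i}$. By the Jacobian criterion, every $\mu_S$ is algebraic over $K_r$. For $i\in O$, the derivation $\partial_i=\partial/\partial\gamma_i$ satisfies

$$\partial_i\mu_S=\mu_{S\cup\{i\}}-\mu_S\,\mu_{\{i\}} .\tag{2}$$

Thus $\partial_iK_r\subseteq K_{r+1}$. Let $u\in K_{r+1}$ have minimal polynomial $F(X)=\sum_ac_aX^a$ over $K_r$. Then $F'(u)\ne0$, and differentiating $F(u)=0$ gives

$$\partial_iu=-\frac{\sum_a(\partial_ic_a)u^a}{F'(u)}\in K_{r+1}.$$

So $K_{r+1}$ is closed under every $\partial_i$. By (2) and induction on $|S|$, it contains every $\mu_S$.

Write $\mu_S=A_S/B$, where $A_S$ and $B$ are polynomials in the marginals of order $r+1$ and $B$ does not vanish identically on the model. The identities $B\mu_S=A_S$ hold at every real parameter. If $B\neq0$ at $\theta$, any $\theta'$ with the same marginals of order $r+1$ therefore has the same $\mu_S$ for all $S$.

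Finally, the functions $A_S/B$ are Lipschitz in a neighborhood of the marginals of $\theta$. Outside that neighborhood, the claimed inequality holds for large $C_\theta$ because total variation distance is at most one. ∎

## B Proof of Proposition 3

Fix $S\subseteq O$, and let $T^S_\theta$ be the image of $D^S_\theta$ for the GM on $G[S\cup H]$. For $z\in\{0,1\}^S$, let $\delta_z$ be the indicator function of $z$. Appending $\delta_z$ to the matrix of $D_\theta^S$ either preserves its generic rank or raises it. Accordingly, either $\delta_z\in T^S_\theta$ for generic $\theta$, or $\delta_z\notin T^S_\theta$ for generic $\theta$.

The same alternative holds for all $z$. Indeed, for $i\in S$, the substitution $x_i\mapsto1-x_i$ preserves the space of pairwise polynomials on $G[S\cup H]$. It turns $\theta(x)$ into $\tilde\theta(x)$ plus a constant, and it carries $T^S_\theta$ onto $T^S_{\tilde\theta}$. The map $\theta\mapsto\tilde\theta$ is a linear involution with integer coefficients, so it preserves genericity. These flips act transitively on $\{0,1\}^S$.

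If the first alternative holds, then $S$ is saturated. Hence, for generic $\theta$, no unsaturated $S$ has $\delta_{(1,\dots,1)}\in T^S_\theta$.

Fix such a $\theta$ and suppose that $f=D^O_\theta q\ne0$. Choose an inclusion-minimal $S$ with $f(1_S)\ne0$. Setting $x_{O\setminus S}=0$ deletes these nodes from both $\theta$ and $q$, so the resulting restriction of $f$ lies in $T^S_\theta$. By minimality, it is a nonzero multiple of $\delta_{(1,\dots,1)}$. Thus $S$ is saturated, and $|S|\le s$. ∎

## C Proof of Theorem 4

Call $W\subseteq V$ *good* if, for generic $\theta$, the only $q\in\mathcal Q$ with $D^W_\theta q=0$ on $\{|x_W|\le3\}$ is $q=0$. The set $V$ is good, because a multilinear quadratic that vanishes on $\{|x|\le2\}$ is zero. Let $W,i,j,k,\ell$ be as in Definition 4, and suppose that $W\cup\{i\}$ is good. Steps 1 and 2 show that $W$ is good.

**Step 1: for generic $\theta$, if $D_\theta^Wq=0$ on $\{|x_W|\le 3\}$, then $q$ does not involve $x_j$.**

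Fix values $z$ on $W\setminus\{j,k,\ell\}$. By P1, the unnormalized marginal on $W$, viewed as a tensor in $(x_j,x_k,x_\ell)$, equals

$$\sum_{y\in\{0,1\}}\pi_y\,u_y\otimes v_y\otimes w_y .\tag{3}$$

Here $y$ is the value of $x_i$, $\pi_y>0$, and each vector has first coordinate one. By P2,

$$u_y=(1,\alpha_y),\qquad\alpha_y=\exp\Big(\gamma_j+\beta_{ij}y+\sum_a\beta_{ja}z_a\Big),$$

where $a$ ranges over the neighbors of $j$ in $W$.

For generic $\theta$ and all $z$, each of the three pairs of vectors is a basis. To see that a given determinant is not identically zero, keep nonzero couplings only on a path from $i$ to the relevant view in the graph of P1. The resulting $2\times2$ table is a positive multiple of a product of invertible matrices. Also $\pi_0\alpha_0\neq\pi_1\alpha_1$ generically, since their ratio varies with $\gamma_i$.

Differentiate (3) along $q$, writing dots for derivatives, and expand in the product basis. Since $\dot u_y=\dot\alpha_y(u_1-u_0)/(\alpha_1-\alpha_0)$, the coefficients of $u_1\otimes v_0\otimes w_0$ and $u_0\otimes v_1\otimes w_1$ are

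$$\frac{\pi_0\dot\alpha_0}{\alpha_1-\alpha_0}\quad\text{and}\quad-\frac{\pi_1\dot\alpha_1}{\alpha_1-\alpha_0},\qquad\text{where }\ \dot\alpha_y=\alpha_y\Big(q_j+q_{ij}y+\sum_aq_{ja}z_a\Big).\tag{4}$$

For $z=0$, the whole derivative vanishes. Hence $q_j=q_{ij}=0$.

Now let $z$ have a single one, at a neighbor $a$ of $j$. The derivative vanishes except possibly at $(1,1,1)$, so it is a multiple of $(u_1-u_0)\otimes(v_1-v_0)\otimes(w_1-w_0)$. The two coefficients in (4) are then opposite. This gives $q_{ja}(\pi_0\alpha_0-\pi_1\alpha_1)=0$, so $q_{ja}=0$.

**Step 2: for generic $\theta$, such a $q$ is zero.**

We must show that a linear map is injective on the polynomials not involving $x_j$. By the generic rank property, it is enough to find one parameter where this holds.

Choose $\theta$ at which the property defining goodness holds for $W\cup\{i\}$, and with $b=e^{\beta_{ij}}\ne1$. For $z\in\{0,1\}^{W\setminus\{j\}}$, let $f_y(z)$ be the value of $D^{W\cup\{i\}}_\theta q$ at $(x_j,x_i,z)=(0,y,z)$. Since $q$ does not involve $x_j$, P2 shows that the value at $(1,y,z)$ is $\kappa(z)b^yf_y(z)$, where $\kappa(z)>0$ does not depend on $q$.

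Add $\log t$ to $\gamma_i$. The equations $D^Wq=0$ on $\{|x_W|\le3\}$ become $f_0+tf_1=0$ for $|z|\le3$, and $f_0+btf_1=0$ for $|z|\le2$. For $t>0$, they are equivalent to

$$f_0(z)+tf_1(z)=0\quad(|z|\le3),\qquad f_1(z)=0\quad(|z|\le2).$$

At $t=0$, this system makes $D^{W\cup\{i\}}_\theta q$ vanish on all configurations with at most three ones, so it forces $q=0$. It therefore forces $q=0$ for small $t>0$ as well.

By backward induction, $O$ is good. In particular $(G,O)$ is $3$-concentrated, and Proposition 2 gives $r(G,O)\le4$.

**Step 3: the parameters.**

Let $\theta$ be generic, and suppose that $\theta'$ gives the same law on $W$. For each $z$ as in Step 1, Theorem 1 shows that the two normalized decompositions (3) agree, possibly after exchanging $y=0$ and $y=1$. No exchange gives $\beta'_{ij}=\beta_{ij}$, and an exchange gives $\beta'_{ij}=-\beta_{ij}$. Since $\beta_{ij}\ne0$, the same case occurs for every $z$.

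After relabeling $x_i$ if necessary, the laws on $W\cup\{i\}$ agree. Continuing in this way, we reach equal laws on $V$, and hence equal parameters. ∎

## D Proof of Theorem 5

Let $s\ge1$ be the largest size of a saturated set. Propositions 2 and 3 give $r(G,O)\le s+1$.

**Part 1.** By (1),

$$2^{s+1}\le2+(s+h)(s+h+1)\le(s+h+1)^2 .$$

If $s\ge h+4$, the right side is at most $(2s-3)^2$, which is less than $2^{s+1}$ for $s\ge4$. Hence $s\le h+3$. It follows that $2^{s+1}\le4(h+2)^2$, so $s+1\le\rho(h)+2$.

**Part 2.** By (1), $2^s\le1+s+\binom s2+N$. For $s\ge5$ we have $1+s+\binom s2\le2^{s-1}$, so $2^{s-1}\le N$.

**Part 3.** We use the following exact version of a construction from quadratization [13, 14].

**Lemma 11.** *Let $G$ be complete, let $L=\lfloor(h+2)^2/4\rfloor$, and let $\phi$ be a linear form on $\{0,1\}^O$ with values in $\{0,\dots,L-1\}$. Every strictly positive distribution that depends only on $\phi$ is a visible distribution.*

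*Proof.* Put $A=\lceil h/2\rceil+1$ and $B=\lfloor h/2\rfloor+1$, so that $AB=L$. Name the latent variables $a_1,\dots,a_{A-1},b_1,\dots,b_{B-1}$, and abbreviate $a_0=1-\sum_{i\ge1}a_i$ and $b_0=1-\sum_{j\ge1}b_j$. Let

$$\Pi=\sum_{1\le i<i'}a_ia_{i'}+\sum_{1\le j<j'}b_jb_{j'}+\Big(\phi-\sum_iia_i-A\sum_jjb_j\Big)^2 .$$

For each value $\phi=i+Aj$, exactly one latent configuration has $\Pi=0$. In it, $a_i=b_j=1$ and all the other $a$'s and $b$'s vanish. Every other configuration has $\Pi\ge1$.

For $c\in\mathbb R^L$, consider the quadratic exponent $\sum_{i,j\ge0}c_{i+Aj}a_ib_j-M\Pi$. Let $F_M(c)\in\mathbb R^L$ list, for each value of $\phi$, the logarithm of the weight summed over the latent variables. As $M\to\infty$, $F_M(c)\to c$ uniformly on compact sets.

Given a target $c^*$, for large $M$ the map $c\mapsto c^*+c-F_M(c)$ sends the closed unit ball around $c^*$ into itself. Brouwer's theorem gives $c$ with $F_M(c)=c^*$. ∎

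Take $|O|=\lfloor\log_2L\rfloor=\rho(h)-2$ and $\phi=\sum_i2^{i-1}x_i$. Then every strictly positive distribution is a visible distribution. Adding a small multiple of $(-1)^{|x|}$ to such a distribution changes no proper marginal. So no order below $|O|$ suffices at any parameter. ∎

## E Proof of Proposition 6

For the lower bound, apply Lemma 11 with $\phi=|x|$ and $|O|=L-1=\lfloor h^2/4\rfloor+h$. The two distributions proportional to $2\pm(-1)^{|x|}$ have the same proper marginals.

For the upper bound, let $\nu\ne0$ be a linear combination of $e^{\theta_1},\dots,e^{\theta_R}$, where the $\theta_a$ are pairwise exponents on a graph of maximum degree at most $\Delta$. We claim that $\sum_xg(x)\nu(x)\ne0$ for some function $g$ of at most $(\Delta+1)(R-1)$ coordinates. The difference of two visible distributions has this form with $R=2^{h+1}$, so the claim proves the bound.

If $\nu e^{-\theta_R}$ is constant, take $g=1$. This covers $R=1$. Otherwise, $\nu e^{-\theta_R}$ differs at two points $z^0,z^1$ that agree except that $z^0_i=0$ and $z^1_i=1$. Put $\lambda=e^{\theta_R(z^0)-\theta_R(z^1)}$ and

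$$g_1(x)=(-\lambda)^{x_i}\,\mathbf 1\{x\text{ agrees with }z^0\text{ on the neighbors of }i\}.$$

Sum $g_1\nu$ over $i$ and its neighbors. The last term of $\nu$ disappears, and each other term becomes a multiple of the exponential of a pairwise exponent on the remaining graph. The result is nonzero at the restriction of $z^0$. Induction gives a function $g_2$ on the remaining graph, and $g=g_1g_2$ proves the claim. ∎

## F Proof of Theorem 7

We first find two far-apart distributions with equal marginals whose ratio can be produced by one latent node. We then realize their common factor using extra visible nodes that reveal nothing new at order $r$.

**Step 1: matching moments in the plane.** Let $\Omega=\{\pm64^a:0\le a\le r\}^2$, let $\lambda=1000$, and put

$$w(t)=\lambda^{t_1}+\lambda^{t_2}-1 .$$

On $\Omega$, the function $w$ is negative if both coordinates are negative, and positive otherwise. We claim that there is a nonzero $\omega\ge0$ on $\Omega$ with

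$$\sum_{t\in\Omega}\omega(t)w(t)p(t)=0\tag{5}$$

for every polynomial $p$ of degree at most $r$ in each variable.

If not, the separating hyperplane theorem gives such a $p$ with $pw>0$ on $\Omega$. Write

$$p=\sum_{b\in\{0,\dots,r\}^2}c_b\,8^{-\|b\|^2}t_1^{b_1}t_2^{b_2},$$

and choose $a$ maximizing $|c_a|$. At the four points $(\pm64^{a_1},\pm64^{a_2})$, the term indexed by $b$ has absolute value $|c_b|\,8^{\|a\|^2-\|a-b\|^2}$. Since

$$\sum_{v\in\mathbb Z^2\setminus\{0\}}8^{-\|v\|^2}\le(9/7)^2-1<1,$$

the term indexed by $a$ determines the sign of $p$ at these points. The four signs of a monomial have product $+1$, but those of $w$ have product $-1$. This contradiction proves the claim.

By Cramer's rule, a basic solution of (5) can be scaled to have integer entries with $2^{O(r)}$ bits. Fix such an $\omega$, and extend it by zero outside $\Omega$.

**Step 2: matching marginals on a cube.** Put $n=64^r$. Take $4n$ *core* bits $x$, divided into two equal blocks, and let $t_a(x)$ be the sum of block $a$ minus $n$. Define

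$$F(x)=\omega(t(x))\prod_{a=1,2}(n+t_a(x))!\,(n-t_a(x))! .$$

The level set $\{t(x)=t\}$ has total weight $(2n)!^2\,\omega(t)$. The average over this set of a monomial of degree at most $r$ is a product of ratios of falling factorials, and so is a polynomial of degree at most $r$ in $t$. By (5),

$$\sum_xF(x)\,w(t(x))\,g(x)=0\qquad\text{whenever }g\text{ depends on at most }r\text{ bits}.\tag{6}$$

Hence $P'\propto F$ and $P\propto F\cdot(\lambda^{t_1}+\lambda^{t_2})$ have the same normalizing constant and the same marginals of order $r$. The event $\{t_1<0,\ t_2<0\}$ has $P$-probability at most $2/\lambda$, and its complement has $P'$-probability at most $1/\lambda$. So $P$ and $P'$ are at distance at least $0.997$.

**Step 3: masking.** We construct $2^{O(r)}$ auxiliary bits $u$ and a nonnegative quadratic $\Pi(x,u)$ with integer coefficients of size $2^{O(r)}$, such that:

- **(a)** No monomial of $\Pi$ contains two core bits.
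- **(b)** The number of $u$ with $\Pi(x,u)=0$ is a fixed positive multiple of $F(x)$.
- **(c)** Let $g$ depend on at most $r$ bits of $(x,u)$. On $\{F>0\}$, its average over these solutions $u$ agrees with a function of at most $r$ core bits.

There is a NAND circuit of size $2^{O(r)}$ that, given $x$ and a nonnegative binary integer $\xi$ with $2^{O(r)}$ bits, accepts exactly when $\xi<F(x)$. It computes the two block sums, looks up $F$ in a table, and compares. For each $x$, it accepts $F(x)$ values of $\xi$.

Represent each wire, including the inputs, by $2r+1$ *share* bits whose parity is the value of the wire. For a gate with input shares $a_i,b_j$ and output shares $c_l$, add *product* bits $p_{ij}=a_ib_j$. An accepting computation is then described by the following parity equations:

- Each core bit equals the parity of the shares of its input wire.
- At each gate, $1\oplus\bigoplus_{i,j}p_{ij}\oplus\bigoplus_lc_l=0$.
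- The shares of the output wire have parity one.

Each equation has the form $v_1\oplus\dots\oplus v_m=0$, where each $v_j$ is a bit or the constant one. For each equation, add a bit $e_{jj'}$ for every edge of the complete graph on $\{1,\dots,m\}$. Also add, for each $j$, an integer $y_j$ written in binary with enough bits, and require

$$v_j+\sum_{j'\neq j}e_{jj'}-2y_j=0\qquad(1\le j\le m).\tag{7}$$

On a connected graph, prescribed degree parities can be realized exactly when their sum is even. The number of realizations is then independent of the parities. So (7) enforces the parity equation, with a constant number of solutions.

Let $\Pi$ be the sum of the squares of the left sides of (7) and of the standard product penalties $a_ib_j-2p_{ij}(a_i+b_j)+3p_{ij}$. Each penalty is nonnegative and vanishes exactly when $p_{ij}=a_ib_j$. Property (a) is immediate.

Given $x$, a uniform solution is obtained by choosing an accepted $\xi$ uniformly, sharing all wires independently, and then solving each system (7) independently and uniformly. The numbers of choices after $\xi$ are constant. This proves (b).

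For (c), fix at most $r$ bits. Assign each chosen edge bit to one of its endpoints, and each chosen bit of $y_j$ to $j$. In one system (7), let $J$ be the set of assigned indices. The indices outside $J$ span a connected or empty graph. Hence every assignment to the edges meeting $J$ that has the required parities at $J$ has the same number of completions. The conditional law of these edge bits, and of the $y_j$ with $j\in J$, therefore depends only on $(v_j)_{j\in J}$.

Thus, given $x$ and all shares, the law of the chosen bits depends on at most $r$ core, share or product bits. It therefore depends on at most $r$ core bits and $2r$ shares. Any $2r$ shares are independent and uniform given $x$ and $\xi$. Averaging over them proves (c).

**Step 4: the model.** Make all of $(x,u)$ visible. Join every pair of visible nodes except the pairs of core bits, and add one latent node $o$ adjacent to the core. Any three core bits serve as views, so this pair is peelable. Up to additive constants, define

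$$\theta'=-M\Pi,\qquad\theta=-M\Pi+(\log\lambda)\big(t_1+x_o(t_2-t_1)\big).$$

By (a), both are parameters on this graph. As $M\to\infty$, property (b) shows that their visible distributions tend to $P'$ and $P$ respectively, each extended by a uniform solution $u$. By (c) and (6), these limits have equal marginals of order $r$. They are at distance at least $0.997$.

In each model, the configurations with $\Pi=0$ have total weight at least one. The others have total weight at most $2^{|O|+1}\lambda^ne^{-M}$. So some $M=2^{O(r)}+\log(1/\delta)$ brings each model within $\min\{\delta/2,\,0.003\}$ of its limit. ∎

## G Proofs of Lemmas 8, 9 and 10

**Lemma 8.** Process the interior columns $b=2,\dots,n-1$ in order. For the node $(2,b)$, use the views $j=(1,b)$, $k=(2,b-1)$ and $\ell=(4,b)$. Then for $(3,b)$, use $j=(4,b)$, $k=(3,b-1)$ and $\ell=(2,b)$. In the graph of P1, the views $j$ and $k$ are adjacent only to the current node, and $\ell$ is connected to it. So P1 and P2 hold. ∎

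**Lemma 9.** Order the windows lexicographically by their top-left corners. For the current window, let $j,k,\ell$ be its top-left, top-right and bottom-left pixels. Every other window containing $j$ comes earlier, which gives P2. No other window contains both $k$ and $\ell$. Since edges only join pixels to windows, P1 follows. ∎

**Lemma 10.** Let $n=|V|$ and $\varepsilon=1/(2d+2)$. We first recall why, for some $\eta>0$, asymptotically almost surely

$$\text{every set of }v\text{ nodes, }1\le v\le\eta n,\text{ spans fewer than }(1+\varepsilon)v\text{ edges}.\tag{8}$$

In the configuration model, expose the pairings at a fixed set of $v\le n/4$ nodes. There are at most $dv$ steps, and each stays inside the set with conditional probability at most $2v/n$. The probability that (8) fails at size $v$ is therefore at most

$$\binom nv2^{dv}(2v/n)^{(1+\varepsilon)v}\le\big(C_d\,(v/n)^\varepsilon\big)^v .$$

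For small $\eta$, the sum over $v\le\eta n$ tends to zero. The configuration is simple with probability bounded away from zero [20], so (8) follows.

Assume (8), and put $c=\eta/(d+1)$. It is enough to find a node satisfying P1 and P2 in every nonempty set $U=V\setminus W$ with $|U|\le cn$.

Let $\Gamma$ be the graph induced by $U$ and its neighbors. Call a node of $\Gamma$ *pendant* if it lies outside $U$ and has degree one in $\Gamma$. Suppose that each node of $U$ has at most one pendant neighbor, and delete all pendant nodes. The nodes of $U$ keep degree at least three, and the other remaining nodes keep degree at least two. If $v\le(d+1)|U|$ nodes remain, they span at least $v+|U|/2\ge(1+\varepsilon)v$ edges, contrary to (8). So some $i\in U$ has two pendant neighbors $j$ and $k$.

Let $K$ be the component of $G[U]$ containing $i$. If $j$ and $k$ were its only outside neighbors, then $|K|\ge2$, and $K$ would span $(d|K|-2)/2\ge3|K|/2$ edges. This again contradicts (8). So $K$ has a third outside neighbor $\ell$, and the views $j,k,\ell$ satisfy P1 and P2. ∎
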